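# The cost of constraint curvature in derivative-free optimization: an inexact restoration method and matching lower bounds in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many objective values are needed to find an $\varepsilon$-KKT point of a problem with $n$ variables and $m$ uniformly regular equality constraints, starting from a feasible point. First derivatives are Lipschitz continuous but unavailable. We present an inexact restoration method that uses polynomially many constraint evaluations and

$$O\Big((n-m)\big[1+L\Delta\varepsilon^{-2}+(GL\kappa^2)^{1/3}\Delta\varepsilon^{-5/3}+(G\kappa\Delta)^{2/3}\varepsilon^{-4/3}\big]\Big)$$

objective evaluations. Here $G$ and $L$ are known bounds on the objective gradient and its Lipschitz constant, $\kappa$ is a known bound on the curvature of the constraints, and $\Delta$ is the initial gap. Earlier bounds that depend only on the dimension $n-m$ charge $G\kappa\Delta\varepsilon^{-2}$ for curvature. We prove that a sharper form of our estimate, which also involves $n$, is optimal up to an absolute constant, jointly in all these parameters. The lower bound applies to randomized algorithms with a subexponential budget of constraint evaluations. It requires large $n-m$, small tolerances and $G^2\ge L\Delta$.

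**Keywords** Derivative-free · Nonlinear programming · Inexact restoration methods · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C30 · 90C56 · 90C60

## 1 Introduction

We consider the equality constrained problem

$$\begin{array}{c}\text{minimize } f(x)\\ \text{subject to } c(x)=0\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, are smooth functions of which only exact values can be computed. We write $J_c$ for the Jacobian of $c$, $h(x)=\|c(x)\|$ for the infeasibility and $d=n-m$ for the number of degrees of freedom. A value of $f$ often costs much more than a value of $c$, and we ask how many values of $f$ are needed.

Inexact restoration (IR) methods [10,15] suit this situation because they recover feasibility without evaluating $f$. With derivatives, their complexity is $O(\varepsilon^{-2})$ [5]. An IR method that does not use derivatives of $f$ was given in [4]. Echebest, Schuverdt and Vignau [9] also dispensed with those of $c$ and proved global convergence. Their experiments count objective and constraint evaluations separately, and the version that spends more on the constraints usually spends less on the objective. This raises the question of how far work on the constraints can reduce the number of objective values.

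Suppose that $\nabla f$ and $J_c$ have Lipschitz constants $L$ and $\kappa$. Near the feasible set, suppose that $\|\nabla f\|\le G$, that the singular values of $J_c$ are at least one, and that $f$ can decrease by at most $\Delta$ from a given feasible point. Two bounds can then be drawn from the literature. Methods for inexpensive constraints [7] need $O(L\Delta\varepsilon^{-2})$ full gradients, hence $O(nL\Delta\varepsilon^{-2})$ values with finite differences. Riemannian methods [2] need only tangential gradients, and Taminiau, Massart and Grapiglia [17] obtain $O(dL_{\mathcal M}\Delta\varepsilon^{-2})$ values. Their smoothness constant $L_{\mathcal M}$ along the manifold can be of order $L+G\kappa$. Thus one pays either for all the variables or for the curvature.

In this paper we show that neither price is the right one. For $0<\varepsilon\le G$ put

$$T=\frac{L\Delta}{\varepsilon^2},\qquad B=\frac{\kappa\Delta}{\varepsilon},\qquad R=\frac G\varepsilon,\qquad Q=R(R+T),\qquad r=\Big\lceil\frac nd\Big\rceil,$$

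$$K_*=1+T+\min\Big\{(QB^2)^{1/3},\ \ Q,\ \ r+r^{1/4}\sqrt{TB},\ \ r+\sqrt r\,T\Big\}.\tag{2}$$

Under the hypotheses above, with $L$, $\kappa$ and $G$ known, our method uses $O(dK_*)$ values of $f$ (Theorem 1). Conversely, every randomized algorithm that makes at most $N_c$ constraint evaluations needs $\Omega(dK_*)$ values of $f$, even if it receives exact Jacobians (Theorem 2). The lower bound assumes $G^2\ge L\Delta$, a small feasibility tolerance, $K_*\ge C$ and $d\ge CK_*\log(d+N_c)$, where $C$ is an absolute constant.

The first entry of the minimum gives the estimate in the abstract, which does not involve $n$ except through $d$. For fixed constants with $L>0$, its leading term as $\varepsilon\to0$ is that of an unconstrained problem in $d$ variables. For a linear objective it is of order $d\varepsilon^{-4/3}$. The third entry gives an estimate that does not involve $G$:

$$O\big(n+dL\Delta\varepsilon^{-2}+n^{1/4}d^{3/4}(L\kappa)^{1/2}\Delta\varepsilon^{-3/2}\big).$$

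Since $QB^2\le(1+T)(RB)^2$, we always have $dK_*=O(\min\{n(1+T),\,d(1+T+RB)\})$, so the new bound is never worse than the earlier ones. The gain can be polynomial. If $T=B=r$ and $R=r^2$, our bound is of order $dr^{5/4}$, while the better of the earlier two is of order $dr^2$.

The method keeps an estimate of the whole gradient, although it usually measures only the tangential part. If a short step fails, the tangent space has turned only a little, so the error in the normal part must have been large. A least-change update then removes a correspondingly large amount of error.

Least-change updates go back to Broyden [3]. They were used for interpolation models by Powell [16] and for gradient estimates in [12]. Our count of failures follows the analysis of moving targets in online learning [13]; see [14] for online learning in quasi-Newton methods. Recomputing simplex derivatives periodically was suggested, for the Jacobian, in [9].

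Our lower bound uses the chain technique of Carmon, Duchi, Hinder and Sidford [6]. Xia and Yuan [18] combined such a chain with gates that open only near hidden points. They proved the unconstrained bound $\Omega(dT)$, so that part of Theorem 2 is theirs. The new step is to put the chain in the constraints and the information that opens its gates in the normal part of $\nabla f$. Separate oracle counts for convex constraints, with derivatives available, are studied in [11].

Section 2 states the hypotheses and the main algorithm, and Section 3 describes the internal algorithms. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 contains conclusions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the induced operator norm.
- $P_S$ is the orthogonal projection onto a subspace $S$, and $A^+$ is the pseudoinverse of $A$.
- The constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

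## 2 Derivative-Free Algorithm

Fix $L\ge0$, positive numbers $\kappa,\Delta,\eta$, and $0<\varepsilon\le G$. Let $X=\{x:h(x)\le\eta\}$.

**General hypotheses:**

(H1) $\nabla f$ and $J_c$ are Lipschitz continuous on $\mathbb R^n$ with constants $L$ and $\kappa$.

(H2) For $x\in X$, the $m$ singular values of $J_c(x)$ are at least $1$, and $\|\nabla f(x)\|\le G$.

(H3) A point $x^0$ with $c(x^0)=0$ is given, and $f(x)\ge f(x^0)-\Delta$ for $x\in X$.

Any positive lower bound on the singular values reduces to (H2) by scaling $c$. Let $\mathcal T(x)=\ker J_c(x)$. We call $x$ an *$\varepsilon$-KKT point* if

$$h(x)\le\eta\qquad\text{and}\qquad\min_\nu\|\nabla f(x)+J_c(x)^T\nu\|=\|P_{\mathcal T(x)}\nabla f(x)\|\le\varepsilon .$$

In Sections 2–4 we assume $T\ge1$. Otherwise we increase $L$ to $\varepsilon^2/\Delta$, which at most doubles $K_*$. Set

$$\tau=\frac{\varepsilon}{128},\qquad\lambda_0=\frac{\tau}{2L}.$$

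Let $s$ be the largest of $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$ such that

$$400\,\kappa Gs\le\varepsilon,\tag{3}$$

and put $\eta_0=\min\{\eta,\kappa s^2\}$. Note that $\kappa s\le1/400$.

We use simplex derivatives on orthogonal interpolation sets [8]. Let $A(x)$ be the forward difference Jacobian of $c$ with spacing $s/\sqrt n$. By (H1), $\|A(x)-J_c(x)\|\le\kappa s/2$. For $x\in X$ it follows that $A(x)$ has full row rank and $\|A(x)^+\|\le2$. Write $V(x)=\ker A(x)$ and $P_x=P_{V(x)}$. Then $\dim V(x)=d$ and

$$\|(I-P_x)v\|\le2\|A(x)v\|\qquad\text{for all }v.\tag{4}$$

For a subspace $S$ with orthonormal basis $\{b_i\}$, let

$$\nabla_Sf(x)=\sum_i\frac{f(x+\delta b_i)-f(x)}{\delta}\,b_i,\qquad\delta=\frac{2\tau}{L\sqrt{\dim S}}.$$

By (H1),

$$\|\nabla_Sf(x)-P_S\nabla f(x)\|\le\tau.\tag{5}$$

The *tangential simplex gradient* is $a(x)=\nabla_{V(x)}f(x)$. It costs $d$ values besides $f(x)$.

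The main algorithm calls an internal procedure that does not evaluate $f$. Its input is a point $x$ with $h(x)\le\eta_0$, a vector $g$ with $\|g\|\le G$, and a radius $\lambda$ that is a positive integer multiple of $s$. Its output $z$ must satisfy two conditions.

(C1) *Restoration condition:* $h(z)\le\eta_0$ and $\|z-x\|\le2\lambda$.

(C2) *Optimization condition:* $\|P_zg\|\le\varepsilon/2$ or $g^T(z-x)\le-\varepsilon\lambda/4$.

**Algorithm 1.** *Derivative-free IR with least-change gradients.*

Compute $f(x^0)$ and $a(x^0)$. Let $g^0$ be the vector of least norm such that $\|P_{x^0}g^0-a(x^0)\|\le\tau$. Set $k\leftarrow0$.

*Step 1: Trial point.* From $(x^k,g^k,\lambda_k)$ compute $z^k$ satisfying (C1) and (C2).

*Step 2: Stopping test.* Compute $f(z^k)$ and $a(z^k)$. If $\|a(z^k)\|\le3\varepsilon/4$, return $z^k$.

*Step 3: Acceptance.* If $f(z^k)\le f(x^k)-\varepsilon\lambda_k/8$, set $x^{k+1}=z^k$ and $\lambda_{k+1}=\min\{2\lambda_k,\lambda_0\}$ (a *success*). Otherwise set $x^{k+1}=x^k$ and $\lambda_{k+1}=\lambda_k/2$ (a *failure*).

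*Step 4: Gradient update.* Let $\mathcal C_k$ be the set of vectors $g$ such that

$$\|g\|\le G,\qquad\|P_{x^k}g-a(x^k)\|\le\tau,\qquad\|P_{z^k}g-a(z^k)\|\le2\tau,$$

$$|g^T(z^k-x^k)-f(z^k)+f(x^k)|\le\tau\lambda_k .$$

If $r$ divides $k+1$, also require $\|g-\nabla_{\mathbb R^n}f(x^k)\|\le\tau$. Let $g^{k+1}$ be the point of $\mathcal C_k$ nearest to $g^k$. Set $k\leftarrow k+1$ and go to Step 1.

All trial points lie in $X$, so a decrease test takes the place of the filter of [9]. Define

$$\vartheta(\lambda)=\min\{1,6\kappa\lambda\}.$$

The next lemma shows that this quantity bounds the rotation of the tangent space in one iteration.

**Lemma 1** *Let $h(x)\le\eta_0$ and $\lambda\ge s$, and let $z$ satisfy (C1). For every $w\in\mathbb R^n$,*

$$\max\Big\{\|P_zw\|,\ \frac{|w^T(z-x)|}{2\lambda}\Big\}\le\|P_xw\|+\vartheta(\lambda)\|w\|.$$

*Proof.* For a unit vector $v\in V(z)$ we have

$$\|A(x)v\|=\|(A(x)-A(z))v\|\le\kappa s+2\kappa\lambda\le3\kappa\lambda .$$

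By (4), $\|(I-P_x)v\|\le\vartheta(\lambda)$. For $v=z-x$, Taylor's formula gives

$$\|A(x)v\|\le h(z)+h(x)+\tfrac\kappa2\|v\|^2+\tfrac{\kappa s}2\|v\|\le5\kappa\lambda^2,$$

so $\|(I-P_x)v\|\le\min\{2\lambda,10\kappa\lambda^2\}\le2\lambda\vartheta(\lambda)$. In both cases the result follows from $|w^Tv|\le\|P_xw\|\|v\|+\|w\|\|(I-P_x)v\|$. □

**Lemma 2** *Algorithm 1 is well defined, and $\nabla f(x^k)\in\mathcal C_k$ at each completed iteration. If iteration $k$ is a failure, then*

$$\vartheta(\lambda_k)\,\|g^{k+1}-g^k\|\ge\varepsilon/32.\tag{6}$$

*Proof.* We prove by induction that

$$h(x^k)\le\eta_0,\qquad\|g^k\|\le G,\qquad\|P_{x^k}g^k-a(x^k)\|\le2\tau,\qquad\lambda_k\in\{s,2s,4s,\dots,\lambda_0\}.$$

This holds for $k=0$, since by (5) the vector $\nabla f(x^0)$ satisfies the condition that defines $g^0$.

Assume it for $k$. We have $L\|z^k-x^k\|\le2L\lambda_k\le\tau$ and $\frac L2\|z^k-x^k\|^2\le\tau\lambda_k$. Together with (H2) and (5), this gives $\nabla f(x^k)\in\mathcal C_k$. So $\mathcal C_k$ is nonempty, closed and convex, and $g^{k+1}$ exists. The first three assertions for $k+1$ follow from (C1) and the definition of $\mathcal C_k$.

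Suppose that the iteration is a failure, and put $w=g^{k+1}-g^k$. Then $\|P_{x^k}w\|\le3\tau$. Under the first alternative of (C2), the inequality $\|a(z^k)\|>3\varepsilon/4$ gives $\|P_{z^k}w\|\ge\varepsilon/4-2\tau$. Under the second,

$$w^T(z^k-x^k)\ge f(z^k)-f(x^k)-\tau\lambda_k+\varepsilon\lambda_k/4\ge(\varepsilon/8-\tau)\lambda_k .$$

In either case Lemma 1 yields $\vartheta(\lambda_k)\|w\|\ge\varepsilon/16-7\tau/2\ge\varepsilon/32$.

Finally, (3) gives $2G\vartheta(s)\le12\kappa Gs<\varepsilon/32$. Hence there is no failure when $\lambda_k=s$, which proves the last assertion for $k+1$. □

## 3 Internal algorithms

We now construct the procedure used in Step 1. It alternates tangent steps and restorations, with the linear model $g^Tx$ in place of $f$.

### 3.1 Restoration phase

**Algorithm 2.** *Restoration.*

Given $y$ with $h(y)\le\eta_0$ and $v\in V(y)$ with $\|v\|=s$, set $y^0=y+v$ and iterate

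$$y^{j+1}=y^j-A(y)^+c(y^j).$$

Return the first $y^j$ with $h(y^j)\le\eta_0$.

**Lemma 3** *The iterates satisfy $h(y^j)\le2^{1-j}\kappa s^2$ and $\|y^j-y^0\|\le8\kappa s^2\le s$.*

*Proof.* Since $A(y)v=0$, we have $h(y^0)\le h(y)+\|J_c(y)v\|+\kappa s^2/2\le2\kappa s^2$. Suppose that the bounds hold up to index $j$. Then

$$\|y^{j+1}-y^0\|\le2\sum_{i\le j}h(y^i)\le8\kappa s^2\le s .$$

Thus $y^j$ and $y^{j+1}$ lie in the ball of radius $2s$ about $y$. In that ball $\|J_c-A(y)\|\le5\kappa s/2\le1/4$. Since $c(y^j)+A(y)(y^{j+1}-y^j)=0$, we obtain $h(y^{j+1})\le\frac14\|y^{j+1}-y^j\|\le\frac12h(y^j)$. □

### 3.2 Optimization phase

**Algorithm 3.** *Descent on the linear model.*

Given $(x,g,\lambda)$, set $y=x$ and repeat the following steps $\lambda/s$ times.

*Step 1.* If $\|P_yg\|\le\varepsilon/2$, return $z=y$.

*Step 2.* Apply Algorithm 2 with $v=-sP_yg/\|P_yg\|$, and replace $y$ by its output.

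After the last repetition, return $z=y$.

**Lemma 4** *The output of Algorithm 3 satisfies (C1) and (C2).*

*Proof.* By Lemma 3, each repetition moves $y$ by at most $2s$ and preserves $h(y)\le\eta_0$. This proves (C1). An early return gives the first alternative of (C2). Otherwise, by Lemma 3 and (3), each of the $\lambda/s$ repetitions decreases $g^Ty$ by at least $s\varepsilon/2-8G\kappa s^2\ge s\varepsilon/4$. This gives the second alternative. □

## 4 Complexity Results

By (H3) and the acceptance test,

$$\sum_{k\text{ success}}\lambda_k\le\frac{8\Delta}\varepsilon,\qquad\text{and hence}\qquad L\sum_k\|x^{k+1}-x^k\|\le16\,T\varepsilon.\tag{7}$$

So there are few successes with a large radius. We show that there are also few failures with a small radius.

**Lemma 5** *For $\lambda>0$, the number $U(\lambda)$ of failures with $\lambda_k\le\lambda$ satisfies*

$$U(\lambda)\le\min\big\{2^{16}Q\,\vartheta(\lambda)^2,\ \ r+2^{10}\sqrt r\,T\,\vartheta(\lambda)\big\}.$$

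*Proof.* Put $x^{-1}=x^0$ and

$$w^k=g^{k+1}-g^k,\qquad E_k=\|g^{k+1}-\nabla f(x^k)\|,\qquad\delta_k=L\|x^k-x^{k-1}\|.$$

The vector $g^0$ is the projection of $0$ onto a convex set containing $\nabla f(x^0)$, so $E_{-1}\le G$. Likewise, $\nabla f(x^k)\in\mathcal C_k$ implies

$$E_k^2+\|w^k\|^2\le\|g^k-\nabla f(x^k)\|^2\le\big(\min\{E_{k-1}+\delta_k,\,2G\}\big)^2.\tag{8}$$

Since $E_{k-1}\le2G$, the right side is at most $E_{k-1}^2+4G\delta_k$. Summing and using (7), we get

$$\sum_k\|w^k\|^2\le G^2+64\,GT\varepsilon\le64\,Q\varepsilon^2 .$$

By (6), each failure counted by $U(\lambda)$ has $\|w^k\|\ge\varepsilon/(32\vartheta(\lambda))$. This proves the first estimate.

For the second, split the completed iterations into blocks $\{jr,\dots,jr+r-1\}$, the last of which may be incomplete. Let $U_j$ be the contribution of block $j$ to $U(\lambda)$, and let $D_j$ be the sum of its $\delta_k$. For $j\ge1$, the additional condition in Step 4 gives $E_{jr-1}\le2\tau$. Induction with (8) shows that, within the block,

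$$E_k^2+\sum_{i=jr}^k\|w^i\|^2\le\Big(2\tau+\sum_{i=jr}^k\delta_i\Big)^2 .$$

Therefore $\sqrt{U_j}\,\varepsilon/32\le\varepsilon/64+\vartheta(\lambda)D_j$. As $U_j$ is an integer, it follows that $\sqrt{U_j}\le64\vartheta(\lambda)D_j/\varepsilon$. Since $U_j\le r$,

$$U_j\le\sqrt r\sqrt{U_j}\le64\sqrt r\,\vartheta(\lambda)D_j/\varepsilon .$$

Sum over $j\ge1$, use (7), and add $U_0\le r$. □

**Theorem 1** *Assume (H1)–(H3) and $0<\varepsilon\le G$. Algorithm 1, with Algorithms 2 and 3, returns an $\varepsilon$-KKT point after $O(dK_*)$ evaluations of $f$ and*

$$O\Big((1+T+RB)\Big[n+\log\Big(2+\frac{\Delta}{\varepsilon\eta}\Big)\Big]\Big)\tag{9}$$

*evaluations of $c$.*

*Proof.* Choose an integer $j\ge0$ with $K_*\le2^jT<2K_*$, and let $\lambda=2^{-j}\lambda_0$. Then $\Delta/(\varepsilon\lambda)=256\cdot2^jT$ and

$$\vartheta(\lambda)\le\min\{1,B/K_*\}.$$

By (7), there are $O(K_*)$ successes with $\lambda_k\ge\lambda$.

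One of the four entries of the minimum in (2) is at most $K_*$. If it is the first or the second, then $Q\vartheta(\lambda)^2\le K_*$. If it is the third or the fourth, then $r+\sqrt r\,T\vartheta(\lambda)\le2K_*$. By Lemma 5, there are $O(K_*)$ failures with $\lambda_k\le\lambda$.

Each iteration of these two kinds increases the integer $|\log_2(\lambda_k/\lambda)|$ by at most one. Every other completed iteration decreases it by one. Its initial value is $j\le2K_*$, so the algorithm stops after $O(K_*)$ iterations. An iteration uses $d+1$ values of $f$, and every $r$-th iteration uses $n\le rd$ more. This proves the first count.

Let $z$ be the output. For a unit vector $v\in\mathcal T(z)$, (4) gives $\|(I-P_z)v\|\le\kappa s$. By (3) and (5),

$$|v^T\nabla f(z)|\le3\varepsilon/4+\tau+\kappa sG<\varepsilon .$$

Since $z\in X$, it is an $\varepsilon$-KKT point.

It remains to count the values of $c$. A failure lowers the radius by $\lambda_k/2$, and a success raises it by at most $\lambda_k$. By (7) and $\lambda_0\le\Delta/\varepsilon$, the sum of all radii is therefore $O(\Delta/\varepsilon)$. The total number of Jacobian approximations and restorations is thus $O(\Delta/(\varepsilon s))=O(T+RB)$. A Jacobian approximation costs $n$ further values. By Lemma 3 and $\kappa s^2\le\Delta/\varepsilon$, a restoration costs $O(\log(2+\Delta/(\varepsilon\eta)))$ values. This proves (9). □

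**Remark 1** The best radius appears only in the proof; the doubling and halving rule does not need to know it. Also, the first estimate of Lemma 5 does not use the periodic full gradients. The bound in the abstract therefore holds with tangential simplex gradients alone.

## 5 Worst-Case Problems

We construct random problems whose solution lies behind $K$ consecutive gates, with $K$ of order $K_*$. Evaluations of $c$ are very unlikely to find a gate. Evaluations of $f$ do locate gates, but on average $\Omega(d)$ of them are needed for each one.

In this section the letters $y,z,w$ denote groups of variables. Let $p=\lfloor(d-1)/2\rfloor$, and let $K$ be an integer with $1\le K\le p/2$.

### 5.1 An auxiliary function

Let $(v_1,\dots,v_K)$ be a uniformly random orthonormal system in $\mathbb R^p$. Independently, draw independent Gaussian vectors

$$u_i\sim N(0,I/p),\qquad\xi_i\sim N(0,I/(31^2p)),\qquad i=1,\dots,K,$$

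in $\mathbb R^p$, and set $\gamma_i=u_i+\xi_i$. The point $u_i$ is the position of gate $i$. Let $\mathcal E$ be the event that $\|u_i\|\le2$ and $\|\xi_i\|\le2/31$ for all $i$. By Gaussian concentration,

$$\Pr(\mathcal E)\ge1-2Ke^{-p/2}.\tag{10}$$

Fix two $C^\infty$ functions $\psi,\beta:\mathbb R\to[0,1]$. The function $\psi$ vanishes on $(-\infty,0]$, equals one on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. The function $\beta$ is even and nonincreasing on $[0,\infty)$. It equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put

$$\alpha(t)=\beta(2t),\qquad\Psi(t)=\psi(t-1),\qquad\Phi(t)=\psi\big((t+2)/5\big),\qquad\psi_i(t)=\psi\big(4(t-i)+\tfrac12\big).$$

Thus $\psi_i$ rises from $0$ to $1$ on $[i-\frac18,i+\frac18]$. Define

$$\omega_0=1-\psi_1,\qquad\omega_i=\psi_i-\psi_{i+1}\quad(1\le i\le K),\qquad W_i(t)=\int_0^t\omega_i .$$

For $i\ge1$ we have $0\le W_i\le1$.

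In any dimension, let $\chi_\rho(y)=\beta(\|y\|/(4\rho))\,y$. This map is the identity for $\|y\|\le\rho$, and its norm is at most $2\rho$. Its first and second derivatives are $O(1)$ and $O(1/\rho)$. Let $H_\rho(y)$ equal $\frac12\|y\|^2$ for $\|y\|\le\rho$ and $\rho\|y\|-\frac12\rho^2$ otherwise. Its gradient is $1$-Lipschitz and has norm $\min\{\|y\|,\rho\}$.

We use sufficiently large absolute constants $\rho_1,M_1,M_2,M_3$, chosen in this order, and we set $\rho_2=M_3\sqrt K$. For $q=(t,y,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, let $\sigma_0=2$ and $\sigma_i=v_i^T\chi_{\rho_2}(z)$ for $1\le i\le K$. Define

$$\begin{aligned}Z(t,y,\sigma)={}&M_2t-2M_2\sum_{i=0}^KW_i(t)\Psi(\sigma_i)\\&-M_1\sum_{i=1}^K\alpha(t-i)\,\alpha(\|y-u_i\|)\big[\Psi(\sigma_{i-1})\Phi(\sigma_i)+\Psi(\sigma_i)\Phi(\sigma_{i-1})\big],\end{aligned}\tag{11}$$

$$F_0(q)=H_{\rho_1}(y)+H_{\rho_2}(z)+Z(t,y,\sigma),\qquad F(q)=F_0(q)-\sum_{i=1}^K\beta(t-i)\,\gamma_i^T\chi_{\rho_1}(y).$$

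**Lemma 6** *The constants can be chosen so that the following hold on $\mathcal E$.*

*(i) $F_0(0)=F(0)=0$, and $F\ge-C_FK$ for an absolute constant $C_F$.*

*(ii) The gradients of $F_0$ and $F$ are $O(1)$-Lipschitz and have norm $O(\sqrt K)$. Their difference has norm $O(1)$.*

*(iii) If $\|\nabla F(q)\|\le1/20$, then $\sigma_K>1$.*

*Proof.* (i) The values at zero follow from the definitions. The first line of (11) equals $-M_2t$ for $t\le0$, and it is at least $-2M_2(K+2)$ for $t\ge0$. In the second line of (11), and in $F-F_0$, at most one summand is nonzero, and it is $O(1)$. The terms $H_\rho$ are nonnegative.

(ii) Near any $t$, at most two of the $\omega_i$ and one of the $\alpha(t-i)$ are nonzero. Hence $\partial_tZ$, $\nabla_yZ$ and each $\partial Z/\partial\sigma_j$ are $O(1)$, with bounds independent of $M_3$. The Hessian of $Z$ is a diagonal matrix with bounded entries plus a bounded number of bounded terms, so it is $O(1)$. The map $z\mapsto\sigma$ has first derivative $O(1)$ and second derivative $O(K^{-1/2})$, while $\|\nabla_\sigma Z\|=O(\sqrt K)$. The chain rule gives the claims for $F_0$. The first two derivatives of $F-F_0$ are $O(1)$.

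(iii) If $\|y\|\ge\rho_1\ge3$, the factors $\alpha(\|y-u_i\|)$ vanish near $y$. Then $\|\nabla_yF\|\ge\rho_1-3\|D\chi_{\rho_1}(y)\|$, which exceeds $1$ for large $\rho_1$. If $\|z\|\ge\rho_2$, then $\|\nabla_zF\|\ge M_3\sqrt K-\|D\chi_{\rho_2}(z)\|\|\nabla_\sigma Z\|$, which exceeds $1$ for large $M_3$. So near $q$ both maps $\chi$ are the identity and both functions $H$ are quadratic.

For $j\ge1$ let $D_j=-\partial Z/\partial\sigma_j$. This is a sum of nonnegative terms, and $v_j^T\nabla_zF=\sigma_j-D_j$. Therefore

$$\sigma_j\ge-1,\qquad\text{and}\qquad D_j\le3\ \text{ whenever }\sigma_j\le2.\tag{12}$$

Next, let $Y=\sum_{i=0}^K\omega_i(t)\Psi(\sigma_i)$. The difference between $\partial_tF$ and $M_2(1-2Y)$ is bounded independently of $M_2$ and $M_3$. For large $M_2$ we obtain

$$\tfrac14\le Y\le\tfrac34.\tag{13}$$

Suppose that $\sigma_K\le1$. Then $Y=0$ for $t\ge K+\frac18$, while $Y=1$ for $t\le\frac78$. By (13), two cases remain.

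*Case 1: $|t-i|\le\frac18$ for some $1\le i\le K$.* The function $Z$ is nondecreasing in $\|y-u_i\|$, so

$$(y-u_i)^T\nabla_yF\ge(y-u_i)^T(y-\gamma_i)\ge\|y-u_i\|\big(\|y-u_i\|-\tfrac2{31}\big).$$

Thus $\|y-u_i\|\le\frac2{31}+\frac1{20}<\frac18$, and $\alpha(t-i)\alpha(\|y-u_i\|)=1$.

Here $Y$ is a convex combination of $\Psi(\sigma_{i-1})$ and $\Psi(\sigma_i)$. By (13) we can write $\{i-1,i\}=\{j,j'\}$ with $\Psi(\sigma_j)\le\frac34$ and $\Psi(\sigma_{j'})\ge\frac14$. Then $j\ne0$ and $-1\le\sigma_j\le2$. It follows that $D_j\ge\frac14M_1\min_{[-1,2]}\Phi'$, which contradicts (12) for large $M_1$.

*Case 2: $i+\frac18<t<i+\frac78$ for some $1\le i<K$.* Now $Y=\Psi(\sigma_i)$. By (13), $\sigma_i$ lies in a fixed compact subinterval of $(1,2)$, on which $\Psi'$ is bounded away from zero. Also $W_i(t)\ge\frac14\int_0^1\psi>0$. Since $D_i\ge2M_2W_i(t)\Psi'(\sigma_i)$, this contradicts (12) for large $M_2$. □

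### 5.2 Information obtained from the queries

We allow two kinds of queries. A *linear query* chooses $a\in\mathbb R^{Kp}$ and receives $a^T(\gamma_1,\dots,\gamma_K)$. A *local query* chooses $q$ and receives $F_0(q)$ and $\nabla F_0(q)$. Procedures may be adaptive and randomized, and are assumed measurable.

**Lemma 7** *Suppose that a procedure makes fewer than $Kp/10$ linear queries and at most $N$ local queries, and then returns a point $q$. The probability that this point has $\sigma_K\ge1$ is at most*

$$(N+1)\Big(e^{-p/2}+Ke^{-p/(16M_3^2K)}\Big).$$

*Proof.* We fix the random seed and compare the real run with a simulated one.

*The simulation.* The simulated run has a *level* $i$, initially $1$. At level $i$, the vectors $u_j,v_j$ with $j<i$ have been disclosed and belong to the history. Linear queries are answered correctly. Local queries are answered with the function $F_0^{(i)}$ obtained by deleting from both sums in (11) all summands of index at least $i$. This function depends only on disclosed vectors.

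Let $\Sigma$ be $p$ times the conditional covariance of $(u_i,\dots,u_K)$ given the history, and let $\Sigma_i$ be its block for $u_i$. After each linear query, as long as $\det\Sigma_i<2^{-p}$, we disclose $u_i,v_i$ and increase the level by one.

Every observation of the Gaussian vectors is a linear functional chosen from the preceding history. Their conditional law is therefore Gaussian, and it can be computed as if those functionals had been fixed in advance. In particular $0\prec\Sigma\preceq I$. The undisclosed $v_j$ remain a uniform orthonormal system in the orthogonal complement of the disclosed ones.

*The level never exceeds $K$.* Consider $\Lambda=-\log\det\Sigma\ge0$, which is initially zero; an empty determinant is one. We may replace a new linear query by its normalized component $a$ orthogonal to the earlier ones, and ignore it if that component is zero. The answer is then $a^Tu+a^T\xi$. The term $a^T\xi$ has variance $1/(31^2p)$ and is independent of $u$ and of the earlier observations.

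Thus $\Sigma^{-1}$ increases by $31^2\tilde a\tilde a^T$, where $\tilde a$ is the undisclosed part of $a$. So $\Lambda$ increases by

$$\log(1+31^2\tilde a^T\Sigma\tilde a)\le\log962<10\log2 .$$

A disclosure replaces $\Sigma$ by a Schur complement, and lowers $\Lambda$ by $-\log\det\Sigma_i>p\log2$. There are therefore fewer than $K$ disclosures.

*The two runs usually agree.* Call $q$ a *hit* at level $i$ if $\|y-u_i\|\le\frac14$, or if $\sigma_j\ge1$ for some $j\ge i$. The hits form a closed set. Outside it every deleted summand vanishes, so $F_0$ and $F_0^{(i)}$ have the same value and gradient.

Whenever a local query or the output is chosen, $\det\Sigma_i\ge2^{-p}$. The conditional density of $u_i$ is then at most $(p/\pi)^{p/2}$. A ball of radius $\frac14$ in $\mathbb R^p$ has volume at most $(\pi e/(8p))^{p/2}$. Hence the conditional probability of $\|y-u_i\|\le\frac14$ is at most $(e/8)^{p/2}\le e^{-p/2}$.

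If $v$ is uniform on the unit sphere of $\mathbb R^l$ and $a\ne0$, then $\Pr(v^Ta\ge1)\le e^{-l/(2\|a\|^2)}$ [1]. We apply this with $l\ge p/2$ and $\|a\|\le2\rho_2$. For each $j\ge i$, the conditional probability of $\sigma_j\ge1$ is at most $e^{-p/(16M_3^2K)}$.

The stated expression thus bounds the probability that some local query, or the output, of the simulated run is a hit. If none is, the real run has the same answers and the same output, and that output has $\sigma_K<1$. □

### 5.3 The constrained problems

We now divide $F$ between the objective and the constraints. In the main construction, $F_0$ goes into one constraint, and the vectors $\gamma_i$ are stored in $b$ blocks of the gradient of $f$. At gate $i$ the feasible set tilts, by an angle of order $\theta$, towards the block that holds $\gamma_i$. A block is needed only once in $b$ gates, so its content may change slowly. This is what keeps the Lipschitz constant of $\nabla f$ small.

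**Lemma 8** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $L\eta\le\varepsilon$ and $2G\eta\le\Delta$, and that one of these conditions holds:*

*(a) $C_0K\le\min\{T,R^2\}$;*

*(b) there are $\theta\in(0,1]$ and an integer $4\le b\le r$ such that $C_0K\theta\le B$, $C_0\sqrt b\le\theta R$, and either $b\ge K$ or $C_0K\le\theta\sqrt b\,T$.*

*Then there is a random problem (1), with $x^0=0$, that satisfies (H1)–(H3) on $\mathcal E$. A value of $f$ can be computed from one linear and one local query, and a pair $(c(x),J_c(x))$ from one local query. On $\mathcal E$, the first $2p+1$ coordinates of any $\varepsilon$-KKT point, divided by a known factor, form a point $q$ with $\sigma_K>1$.*

*Proof.* We first define an unscaled problem $(\bar f,\bar c)$. Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^m$. The vector $x'$ consists of $q$ and, if $d$ is even, one unused variable. The constraints have the form

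$$\bar c(x)=x''-\Xi(q).\tag{14}$$

All estimates below are made on $\mathcal E$.

*Construction under (a).* Take $\Xi=0$ and $\bar f(x)=F(q)$.

*Construction under (b).* Since $r\ge4$, we have $m-1\ge(r-2)d\ge rd/2\ge pb$. So we can split $x''$ into a scalar $w_0$, a vector $w=(w_1,\dots,w_b)\in(\mathbb R^p)^b$, and possibly some remaining variables. Put $\mu=\sqrt b/\theta$. For $1\le j\le b$, with sums over $1\le i\le K$, define

$$\phi_j(q)=\theta\sum_{i\equiv j\ (\mathrm{mod}\ b)}\beta(t-i)\,\chi_{\rho_1}(y),\qquad\Gamma_j(t)=\sum_{i\equiv j\ (\mathrm{mod}\ b)}\beta\Big(\frac{t-i}b\Big)\gamma_i .$$

Let

$$\Xi(q)=\big(F_0(q)/\mu,\ \phi(q),\ 0\big),\qquad\bar f(x)=\mu w_0-\theta^{-1}\Gamma(t)^T\chi_{b\rho_1}(w).$$

If $b\ge K$, use instead the linear objective $\bar f(x)=\mu w_0-\theta^{-1}\sum_{i=1}^K\gamma_i^Tw_i$.

At most one summand of each $\Gamma_j(t)$ is nonzero. If $\beta(t-i)\ne0$ and $i\equiv j$, then $|t-i|<\frac12\le b/4$, so $\Gamma_j(t)=\gamma_i$. Also $\|\phi(q)\|\le2\rho_1\le b\rho_1$. Consequently, in all the constructions,

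$$\bar f(x',\Xi(q))=F(q).\tag{15}$$

*Derivative bounds.* The first two derivatives of $\phi$ are $O(\theta)$, and $1/\mu\le\theta$. The norms of $\Gamma$, $\Gamma'$ and $\Gamma''$ are $O(b^{1/2})$, $O(b^{-1/2})$ and $O(b^{-3/2})$. The norms of $\chi_{b\rho_1}$ and its first two derivatives are $O(b)$, $O(1)$ and $O(1/b)$. The product rule and Lemma 6 give the following bounds on $\mathbb R^n$.

| Construction | Norm of $\nabla\bar f$ | Lipschitz constant of $\nabla\bar f$ | Lipschitz constant of $J_{\bar c}$ |
|---|---|---|---|
| (a) | $O(\sqrt K)$ | $O(1)$ | $0$ |
| (b), $b<K$ | $O(\sqrt b/\theta)$ | $O(1/(\theta\sqrt b))$ | $O(\theta)$ |
| (b), $b\ge K$ | $O(\sqrt b/\theta)$ | $0$ | $O(\theta)$ |

*Stationary points.* The derivative of $x'\mapsto(x',\Xi(q))$ maps onto the tangent space. By Lemma 6(ii) and $\mu\ge1$, its norm is at most $O(1)+\|\nabla F(q)\|$. Differentiating (15), we find at a feasible point

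$$\|\nabla F(q)\|\le\big(O(1)+\|\nabla F(q)\|\big)\,\|P_{\mathcal T(x)}\nabla\bar f(x)\|.$$

Hence there is an absolute $\varepsilon_1>0$ such that $\|P_{\mathcal T(x)}\nabla\bar f(x)\|\le\varepsilon_1$ at a feasible point implies $\|\nabla F(q)\|\le1/20$. By Lemma 6(iii), it then implies $\sigma_K>1$.

*Scaling.* Set

$$\ell=\frac{\varepsilon_1\Delta}{4C_F\varepsilon K},\qquad f(x)=\frac{2\varepsilon\ell}{\varepsilon_1}\bar f(x/\ell),\qquad c(x)=\ell\,\bar c(x/\ell).$$

The three columns of the table are multiplied by $O(\varepsilon)$, $O(K\varepsilon^2/\Delta)$ and $O(K\varepsilon/\Delta)$, respectively. For large $C_0$, condition (a) or (b) makes the results at most $G$, $L$ and $\kappa$. By (14), $J_c$ contains an identity block, so its singular values are at least one. This proves (H1) and (H2).

The origin is feasible, $f(0)=0$, and $f\ge-\Delta/2$ on the feasible set. For $x\in X$, let $\hat x$ be the feasible point with the same first $d$ coordinates. Then $\|x-\hat x\|=h(x)\le\eta$, so $f(x)\ge-\Delta/2-G\eta\ge-\Delta$. This is (H3).

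Finally, $\mathcal T(\hat x)=\mathcal T(x)$. If $x$ is an $\varepsilon$-KKT point, then $\|P_{\mathcal T(\hat x)}\nabla f(\hat x)\|\le\varepsilon+L\eta\le2\varepsilon$. Thus the projected gradient of $\bar f$ at $\hat x/\ell$ has norm at most $\varepsilon_1$, and $\sigma_K>1$. The statement about queries follows from the formulas for $\bar f$ and $\bar c$. □

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $N_c\ge0$ and $0<\varepsilon\le G$, and suppose that*

$$G^2\ge L\Delta,\qquad L\eta\le\varepsilon,\qquad2G\eta\le\Delta,\qquad K_*\ge C,\qquad d\ge CK_*\log(d+N_c).$$

*Consider any randomized algorithm that evaluates $f$ at no more than $dK_*/C$ points and $(c,J_c)$ at no more than $N_c$ points, chosen adaptively in $\mathbb R^n$. There is a problem satisfying (H1)–(H3) on which it returns an $\varepsilon$-KKT point with probability at most $1/10$.*

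*Proof.* Let $K=\lfloor K_*/(10C_0^3)\rfloor$. For large $C$ we have $4\le K\le p/2$ and $dK_*/C<Kp/10$.

We first check that Lemma 8 applies. Since $T\le R^2$, condition (a) holds if $C_0K\le T$. Suppose then that $T<C_0K$. The minimum $S$ in (2) satisfies

$$S=K_*-1-T\ge8C_0^3K .$$

Define

$$\theta=\min\Big\{1,\frac{B}{C_0K}\Big\},\qquad\bar b=\min\Big\{r,\Big(\frac{\theta R}{C_0}\Big)^2\Big\},\qquad b=\lfloor\bar b\rfloor .$$

We claim that

$$\bar b+\theta\sqrt{\bar b}\,T\ge4C_0K.\tag{16}$$

There are three cases.

1. If $\bar b=r$ and $\theta=1$, the left side is $r+\sqrt r\,T\ge S$.
2. If $\bar b=r$ and $\theta<1$, we use $r+r^{1/4}\sqrt{TB}\ge S$. Either $r\ge4C_0^3K$, or $\sqrt r\,TB\ge16C_0^6K^2$. In the latter case $\theta\sqrt r\,T\ge16C_0^5K$.
3. If $\bar b=(\theta R/C_0)^2$, the left side is at least $\theta^2Q/C_0^2$. Since $Q\ge S$ and $QB^2\ge S^3$, we have $\theta^2Q\ge\min\{S,S^3/(C_0K)^2\}=S$.

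This proves (16). It follows that $\bar b\ge2C_0K$ or $\theta\sqrt{\bar b}\,T\ge2C_0K$. The first possibility gives $b\ge K\ge4$. In the second, $\theta T<C_0K$ forces $\bar b>4$. Then $b\ge4$ and $\theta\sqrt b\,T\ge\frac12\theta\sqrt{\bar b}\,T\ge C_0K$. The other requirements of (b) hold by the definitions of $\theta$ and $b$.

Run the algorithm on the random problem of Lemma 8, enforcing its budgets also outside $\mathcal E$. This defines a procedure with fewer than $Kp/10$ linear queries and at most $N_c+d^2$ local queries. By Lemma 7, the probability that $\mathcal E$ occurs and the algorithm succeeds is at most

$$(N_c+d^2+1)\Big(e^{-p/2}+Ke^{-p/(16M_3^2K)}\Big).$$

For large $C$, the hypothesis on $d$ makes this at most $1/20$, and (10) gives $\Pr(\mathcal E)\ge1/2$. The success probability conditional on $\mathcal E$ is therefore at most $1/10$. Hence it is at most $1/10$ for some fixed problem in $\mathcal E$. □

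**Corollary 1** *Assume the hypotheses of Theorem 2, with $N_c$ at least the bound (9). Among algorithms limited to $N_c$ constraint evaluations, the least worst-case number of objective evaluations needed to find an $\varepsilon$-KKT point is $\Theta(dK_*)$. This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$. It also holds whether or not $J_c$ is supplied with $c$.*

*Proof.* Algorithm 1 is deterministic and uses only values. Combine Theorems 1 and 2. □

## 6 Conclusions

We have bounded the number of objective evaluations for derivative-free problems with uniformly regular equality constraints by $O(dK_*)$, with $K_*$ given by (2). In high dimension, and under the other hypotheses of Corollary 1, this is the exact order as a function of the dimensions, the smoothness, the curvature, the gradient bound and the accuracy. In that range it answers the question raised by the two evaluation counts of [9]. Work on the constraints can reduce the objective count by a polynomial factor. Beyond the polynomial budget (9), further work gains only a constant factor while $\log(d+N_c)\le d/(CK_*)$.

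The analysis assumes exact function values and known bounds $L$, $\kappa$ and $G$, and we have not tested the method numerically. Two theoretical questions remain open.

1. The lower bound needs $d$ large compared with $K_*$. The dependence on curvature when there are only a few degrees of freedom is not determined here.
2. The lower bound treats the constraints as an oracle. We do not know whether the terms of (2) that involve curvature can be improved when $c$ is given in closed form and computation is unlimited.
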